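\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\pc}{\pi^{\circ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}

\title{Regret Lower Bound and Optimal Algorithm for\\ Every Finite Stochastic Partial Monitoring Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial monitoring, a learner repeatedly acts against an opponent and sees only a signal of the outcome.
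For stochastic opponents, Komiyama, Honda and Nakagawa (2015) attained the optimal coefficient of $\log T$ in the regret under four assumptions: global observability, a unique optimal action, and two regularity conditions.
We remove all four.
Regret is measured against Rustichini's benchmark, which is meaningful in every game and gives the usual regret in globally observable ones.
We derive a lower bound for every game and every opponent, and we give an anytime algorithm, PM-DCC, that matches it.
Without global observability, the optimal coefficient is smaller than the one suggested by the theory of structured bandits, by a factor that can be arbitrarily large.
The learner needs to certify only one action drawn from the optimal mixture, and the weights of that mixture can be realized at sublogarithmic cost.
We also disprove the conjecture that the earlier algorithm PM-DMED is optimal.
\end{abstract}

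\section{Introduction}

Partial monitoring describes sequential decisions in which the observation and the loss are different things. Bandit problems, dynamic pricing and label efficient prediction are all of this form. In each round an action of the learner meets an outcome chosen by the opponent. The pair determines a loss, which stays hidden, and a signal, which is revealed.

We consider the stochastic setting, where outcomes are drawn independently from an unknown distribution. If the signals determine the differences between the expected losses of the actions, the game is called globally observable, and the learner can compete with the best action. Otherwise, two opponents may produce identical signals and yet call for different actions. The best the learner can then do is to guard against all opponents that fit the signals, which in general requires a mixture of actions. This paper determines the exact asymptotic cost of learning to do so.

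\subsection{Related work}

Rustichini \cite{rus} introduced the benchmark just described and showed that it can be approached in every finite game. Explicit rates were obtained by Lugosi et al.\ \cite{lms}, and worst-case bounds of order $T^{2/3}$ by Perchet \cite{per} and Kwon and Perchet \cite{kp}. Mannor et al.\ \cite{mps} exploited the piecewise linear structure of the benchmark, and Lattimore \cite{lat} studied minimax rates through the information ratio. These bounds are polynomial in $T$. For the usual regret, Bart\'ok et al.\ \cite{bps} sorted games into trivial, easy, hard and hopeless ones.

\textbf{Distribution-dependent regret:}
the closest work is that of Komiyama et al.\ \cite{khn}. Their main result (Theorem 3 there) bounds the regret of an algorithm called PM-DMED-Hinge by $C_1^*\log T+o(\log T)$, where $C_1^*$ is the value of a program in the tradition of Lai and Robbins \cite{lr} and Graves and Lai \cite{gl}. It assumes global observability, a unique optimal action, a unique solution of the program (Condition 1), and a closure property of the alternatives (Condition 2). They left open the removal of the last two, and conjectured that their simpler algorithm PM-DMED is optimal as well.

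Graves--Lai coefficients have since been attained or approached in general structured problems \cite{cmp,dsk,vg,dm}, with finite-time guarantees in \cite{wf}. In this line of work the regret is a sum of per-round gaps, and the gaps are determined by the laws of the observations. A hopeless game can be put in that form by treating mixtures as arms. Section \ref{sec:ex} shows that even an optimal algorithm for the resulting problem is suboptimal for the game, by an unbounded factor.

\textbf{Contribution:}
we give three results. The first is a regret lower bound with a coefficient $C\in[0,\infty]$, defined for every finite game and every opponent. The second is an algorithm that attains $C$ whenever it is finite, with no further assumption. In every game, $C$ is finite for almost every opponent. The two results contain the main theorem of \cite{khn}, and to our knowledge they are the first exact distribution-dependent bounds for Rustichini's regret. The third result is a game that satisfies all the assumptions of \cite{khn} and in which PM-DMED has regret $T^{1-o(1)}$.

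\section{Problem Setup}

A game has $N$ actions, $M$ outcomes and $A$ symbols. Write $\cP_n$ for the set of distributions on $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the maximum norm. The learner knows a loss matrix $L=(l_{i,j})\in\mathbb{R}^{N\times M}$ with rows $L_i$, and signal matrices $S_1,\dots,S_N\in[0,1]^{A\times M}$ whose columns lie in $\cP_A$. In round $t$ the learner selects $i(t)$, possibly at random, and the outcome $j(t)$ is drawn independently from $p^*\in\cP_M$. The learner suffers $l_{i(t),j(t)}$ and sees a symbol drawn from column $j(t)$ of $S_{i(t)}$. The model of \cite{khn} is the case of $0$--$1$ signal matrices.

The \emph{profile} of $q\in\cP_M$ is $Sq=(S_1q,\dots,S_Nq)$. Profiles form a polytope $\X$. The law of the actions and signals depends on $p^*$ only through $\sigma=Sp^*$. For $x\in[0,\infty)^N$ let
\[
\varphi(x,\sigma)=\max_{q\in\cP_M:\,Sq=\sigma}x^\top Lq,\qquad
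V(\sigma)=\min_{\pi\in\cP_N}\varphi(\pi,\sigma),\qquad
R(x,\sigma)=\varphi(x,\sigma)-V(\sigma)\sum_ix_i .
\]
Let $N_i(T)$ count the selections of $i$ in the first $T$ rounds, and let $\bN(T)$ be the vector of these counts. The regret is the expected loss against the worst opponent with profile $\sigma$, in excess of Rustichini's benchmark:
\begin{equation}\label{eq:reg}
\Reg(T,\sigma)=\max_{q:\,Sq=\sigma}\E_q\Big[\sum_{t=1}^Tl_{i(t),j(t)}\Big]-TV(\sigma)=R\big(\E_\sigma[\bN(T)],\sigma\big).
\end{equation}
It is nonnegative for every algorithm, even one that knows $\sigma$.

The game is \emph{globally observable} if every difference $(L_i-L_j)^\top q$ is a function of $Sq$. In that case the gaps $\Delta_i=\max_j(L_i-L_j)^\top p^*$ depend only on $\sigma$, and $R(x,\sigma)=\sum_ix_i\Delta_i$. Thus \eqref{eq:reg} is then exactly the expected regret of \cite{khn}.

The following structure is known in essence \cite{per,mps}. Appendix \ref{app:geo} gives a proof.

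\begin{lemma}\label{lem:R}
The function $R(\cdot,\sigma)$ is nonnegative, subadditive, positively homogeneous and Lipschitz. The function $R(x,\cdot)$ is piecewise affine, and $|R(x,\sigma)-R(x,\tau)|\le K\|x\|\|\sigma-\tau\|$ for a constant $K$. There is a finite set $\V\subset\cP_N$ such that every $x\ge0$ has weights $w_v\ge0$ with
\begin{equation}\label{eq:dec}
x=\sum_{v\in\V}w_vv,\qquad R(x,\sigma)=\sum_{v\in\V}w_vR(v,\sigma)\quad\text{for all }\sigma\in\X .
\end{equation}
\end{lemma}

Let $O(\sigma)=\{v\in\V:R(v,\sigma)=0\}$. By \eqref{eq:dec}, its convex hull $\Pi(\sigma)$ is the set of optimal mixtures. Let $\pc(\sigma)$ be the average of the elements of $O(\sigma)$, and let $F(\sigma)=\supp\,\pc(\sigma)$. An action is in $F(\sigma)$ exactly when some optimal mixture uses it, and we call such actions \emph{playable}. Since $\pc$ takes finitely many values, its positive entries are at least some $\kappa\in(0,1]$ that depends only on the game. Equation \eqref{eq:dec} and the continuity of $R$ give, for a constant $K_\sigma$,
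\begin{align}
x_i&\le K_\sigma R(x,\sigma)&&\text{for all }x\ge 0\text{ and }i\notin F(\sigma),\label{eq:F1}\\
F(\tau)&\subset F(\sigma)&&\text{for all }\tau\text{ close enough to }\sigma.\label{eq:F2}
\end{align}

\section{Regret Lower Bound}

As in \cite{lr,khn}, an algorithm is \emph{strongly consistent} if $\Reg(T,\tau)=o(T^a)$ for all $a>0$ and $\tau\in\X$. Let $D$ denote the KL divergence. The alternatives that oppose action $j$ are
\[
\Alt_j(\sigma)=\big\{\tau\in\X:\ j\notin F(\tau),\ \ \tau_i=\sigma_i\text{ for }i\in F(\sigma),\ \ D(\sigma_i\Vert\tau_i)<\infty\text{ for all }i\big\}.
\]

\begin{lemma}\label{lem:draw}
Consider a strongly consistent algorithm and a sequence of horizons along which $\Reg(T,\sigma)=O(\log T)$. Along this sequence, for all $j\in[N]$, $\tau\in\Alt_j(\sigma)$ and $\epsilon>0$,
\[
\E_\sigma\bigg[\frac{N_j(T)}{T}\,\one\Big[\sum_iN_i(T)D(\sigma_i\Vert\tau_i)\le(1-\epsilon)\log T\Big]\bigg]\to0 .
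\]
\end{lemma}

In words, a run that spends a constant fraction of its time on $j$ must gather $\log T$ units of evidence that $j$ is playable. The lemma asks nothing of runs that rarely use $j$. Nor does it ask for evidence about the weight that $j$ should receive.

The allocations that supply the required evidence are
\[
\cR_j(\sigma)=\{r\in[0,\infty)^N:G_j(r,\sigma)\ge1\},\qquad
G_j(r,\sigma)=\inf_{\tau\in\Alt_j(\sigma)}\sum_ir_iD(\sigma_i\Vert\tau_i),
\]
with $\inf\emptyset=\infty$. A \emph{plan} at $\sigma$ consists of a mixture $\pi\in\Pi(\sigma)$ and an allocation $r^j\in\cR_j(\sigma)$ for each $j\in\supp\,\pi$. Its \emph{cost} is $R(\sum_j\pi_jr^j,\sigma)$. Define
\begin{equation}\label{eq:C}
C(\sigma)=\inf\Big\{R\Big(\sum_{j\in\supp\,\pi}\pi_jr^j,\ \sigma\Big):\ \pi\in\Pi(\sigma),\ r^j\in\cR_j(\sigma)\Big\}.
\end{equation}
This is a convex program in the variables $\pi$ and $u^j=\pi_jr^j$.

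\begin{theorem}\label{thm:lower}
In every game, every strongly consistent algorithm satisfies, for all $\sigma\in\X$,
\[
\liminf_{T\to\infty}\frac{\Reg(T,\sigma)}{\log T}\ge C(\sigma).
\]
\end{theorem}

Lemma \ref{lem:draw} and Theorem \ref{thm:lower} are proved in Appendix \ref{app:lower}. The proofs also cover algorithms that know $T$.

If $\sigma$ is not in the closure of $\Alt_j(\sigma)$, then $\cR_j(\sigma)\ne\emptyset$ by Pinsker's inequality. Hence $C(\sigma)<\infty$ whenever $F$ is constant near $\sigma$. By Lemma \ref{lem:R}, this holds if the optimal mixture is unique. It also holds outside finitely many lower-dimensional polytopes in $\X$, and therefore for Lebesgue-almost every $p^*$.

\section{PM-DCC Algorithm}

The program \eqref{eq:C} suggests drawing a single action $I$ from $\pi$, exploring according to $r^I$, and then exploiting $I$. The difficulty is that an error $\epsilon$ in the law of $I$ can cost order $\epsilon T$. An estimate of $\sigma$ from $o(\log T)$ observations can select the wrong mixture with probability $T^{-o(1)}$, which is far too large. Our algorithm, PM-DCC (draw, certify, correct), tolerates this probability and cancels its effect on the law of the exploited action.

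We first need a partition of $\X$ on whose parts the program is stable.

\begin{lemma}\label{lem:strata}
There is a partition of $\X$ into finitely many relatively open convex sets, called strata, with the following properties for every $\sigma$, where $c$ is the stratum of $\sigma$.
\begin{itemize}
\item[(i)] The set $O(\cdot)$ is constant on $c$, and hence so are $\Pi$, $\pc$ and $F$.
\item[(ii)] Every other stratum whose closure contains $\sigma$ has larger dimension than $c$.
\item[(iii)] For each $j$, either $\Alt_j$ is empty throughout $c$, or there is a constant $K$ such that $|G_j(r,\tau)-G_j(r,\sigma)|\le K\|r\|\|\tau-\sigma\|$ for all $r\ge0$ and all $\tau\in c$ near $\sigma$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:geo}. To \emph{round} an empirical profile $y\in(\cP_A)^N$ at tolerance $\delta$, consider the points of $\X$ at distance less than $\delta$ from $y$, and return one whose stratum has the least dimension. Ties are broken by a fixed rule, and a fixed point of $\X$ is returned if there is no candidate. By (ii), for each $\sigma$ and all small $\delta$,
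\begin{equation}\label{eq:round}
\|y-\sigma\|<\delta\ \Longrightarrow\ \text{the rounded point lies in the stratum of $\sigma$, within $2\delta$ of $\sigma$.}
\end{equation}

Given a rounded estimate $\ts$ and $\lambda>0$, the algorithm solves the convex program
\begin{equation}\label{eq:prog}
\text{minimize }\ R\Big(\sum_j\pi_jr^j,\ts\Big)+\lambda\Omega\quad\text{over plans at $\ts$ with }\max_j\|r^j\|\le1/\lambda,
\end{equation}
where $\Omega=\|\pi\|_2^2+\sum_j\pi_j\|r^j\|_2^2$. In the variables $(\pi,u)$ the feasible set is compact and the objective is continuous on it.

Algorithm \ref{alg} runs in epochs and does not know $T$. It keeps three disjoint records of signals, called streams, which grow from epoch to epoch. Signals described as fresh are collected for one use and belong to no stream. An \emph{audit} in epoch $k$ collects $k^2$ fresh signals from each action and rounds their empirical profile to a point $\sigma^\dagger$.

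\begin{algorithm}[t]
\caption{PM-DCC}\label{alg}
Draw independent standard exponential variables $\xi_1,\dots,\xi_N$ once. For $k=1,2,\dots$, set $m=\lceil k^{1/2}\rceil$, $\delta=k^{-1/5}$, $\lambda=k^{-1/20}$, and do the following. All rounding is at tolerance $\delta$.
\begin{enumerate}
\item \textbf{Estimate.} Extend streams 1 and 2 to $m$ signals per action. Round their empirical profiles to $\ts$ and $\ts'$, respectively.
\item \textbf{Draw.} Let $(\pi,\{r^j\})$ solve \eqref{eq:prog}. If the program is infeasible, put $\pi=\pc(\ts)$. Let $I=\arg\max_j\pi_j/\xi_j$.
\item \textbf{Certify} (if $\ts$ and $\ts'$ are in the same stratum). If \eqref{eq:prog} was feasible, put
\[
n_i=\big\lceil(1+\lambda)k\,r^I_i+k^{3/2}\pc_i(\ts)\big\rceil+m,
\]
extend stream 3 where necessary, and let $y_i$ be the empirical distribution of its first $n_i$ signals of action $i$. The action $I$ \emph{passes} if \eqref{eq:prog} was feasible and $\|y-\ts\|\le3\delta$.

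If $I$ passes, set $J=I$. Otherwise audit; set $J=I$ if $I\in F(\sigma^\dagger)$, and draw $J$ from $\pc(\sigma^\dagger)$ if not.
\item \textbf{Correct} (if $\ts$ and $\ts'$ are in different strata). Audit. If $\sigma^\dagger$ is in the stratum of $\ts$, put $\gamma=0$. Otherwise form $k$ more rounded estimates, each from $m$ fresh signals per action, let $H$ be the number that fall in the stratum of $\ts$, and put $\gamma=\min\{\kappa,\,H/(k+1-H)\}$. Draw $J$ from $(1+\gamma)\pc(\sigma^\dagger)-\gamma\mu$, where
\[
\mu_j=\pi_j\one[j\in F(\sigma^\dagger)]+\pc_j(\sigma^\dagger)\sum_{i\notin F(\sigma^\dagger)}\pi_i .
\]
\item \textbf{Exploit.} Select independent draws from $\pc(\ts)$ until the epoch has lasted $10Nk^2$ rounds. Then select $J$ for $\lceil\e^k\rceil$ rounds.
\end{enumerate}
\end{algorithm}

The vector in Step 4 is a distribution, because $\mu$ is a distribution on $F(\sigma^\dagger)$ and $\gamma\le\kappa$. Since $n_i\le5k^2$, Steps 1--4 take at most $9Nk^2$ rounds. The epochs therefore have deterministic lengths.

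Step 4 is the main new ingredient. Suppose that an estimate lands in a given wrong stratum with probability $\eta$. Both estimates land there with probability $\eta^2$, and this error may go unnoticed. Only the first lands there with probability $\eta(1-\eta)$, and this error is noticed. In the second case the algorithm leans in the opposite direction by a factor $\gamma$ whose mean is almost exactly $\eta/(1-\eta)$, so the two effects cancel.

This device is in the spirit of Bernoulli factories \cite{ko}. Other parts of the design are borrowed. Estimating, testing and falling back on failure follows \cite{ls,dm}, and the $\sqrt{\log t}$ forced observations follow \cite{khn}. Selecting an allocation by its norm appears in \cite{vg}. The shared exponential variables are a standard coupling (see, e.g., \cite{bns}).

\textbf{Necessity of a safeguard:}
PM-DMED \cite{khn} follows the plug-in program without any fallback. Its conjectured optimality fails, even in regular games.

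\begin{proposition}\label{prop:dmed}
There is a three-action game with an opponent that satisfies all the assumptions of \cite[Theorem 3]{khn}, for which PM-DMED has expected regret at least $T\exp(-O(\sqrt{\log T}))$. This holds for every value of its parameter and every way of breaking ties.
\end{proposition}

In this game, given in Appendix \ref{app:dmed}, an estimated tie makes a useless action look free, and sampling noise makes it look informative.

\section{Examples}\label{sec:ex}

We evaluate \eqref{eq:C} in two hopeless games. In both, an outcome is a pair $(a,s)\in\{0,1\}\times\{-1,1\}$. Actions 1 and 2 reveal nothing and action 3 reveals $a$, so a profile is described by $\theta=\Pr[a=1]$. We take the true $\theta$ in $(0,1/2)$ and write $d$ for the KL divergence $D(\mathrm{Ber}(\theta)\Vert\mathrm{Ber}(1/2))$.

\textbf{The weights are free:}
let the three losses be $(1+a)s$, $-(2-a)s$ and $1$. Then
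\[
\varphi(x,\theta)=(1-\theta)|x_1-2x_2|+\theta|2x_1-x_2|+x_3 .
\]
The optimal mixture is $(\frac23,\frac13,0)$ for $\theta<1/2$, with $V=\theta$, and it is $(\frac13,\frac23,0)$ for $\theta>1/2$. Using the wrong one gives linear regret, and only the costly action 3 tells them apart. Consider an algorithm that treats the elements of $\V$ as arms and pulls suboptimal arms $T^{o(1)}$ times. By the bound of \cite{gl}, it selects action 3 at least $(1-o(1))(\log T)/d$ times, so its coefficient is at least $(1-\theta)/d$. However, actions 1 and 2 are playable for every profile. Hence $\Alt_1=\Alt_2=\emptyset$ and $C=0$.

\textbf{Only the drawn action is certified:}
fix $w>0$ and let the losses be $s$, $2(w+1)a-ws$ and $2$. Then
\[
\varphi(x,\theta)=|x_1-wx_2|+2(w+1)\theta x_2+2x_3 .
\]
The optimal mixture is $(w,1,0)/(w+1)$ for $\theta<1/2$, with $V=2\theta$, and it is $(1,0,0)$ for $\theta>1/2$. Thus $\Alt_1=\emptyset$ and $\cR_2=\{r:r_3\ge1/d\}$. Also $R(x,\theta)\ge(2-2\theta)x_3$, with equality when $x_1=x_2=0$. Therefore
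\[
C=\frac{1}{w+1}\cdot\frac{2-2\theta}{d}.
\]
Treating mixtures as arms costs at least $(2-2\theta)/d$, which is $w+1$ times as much.

\section{Theoretical Analysis}

\begin{theorem}\label{thm:main}
In every finite game and for every $\sigma\in\X$, PM-DCC satisfies $\Reg(T,\sigma)=O((\log T)^3)$. In particular it is strongly consistent. If $C(\sigma)<\infty$, then
\[
\Reg(T,\sigma)\le C(\sigma)\log T+o(\log T).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. Together with Theorem \ref{thm:lower}, it shows that $\Reg(T,\sigma)/\log T\to C(\sigma)$ at every profile, and that no strongly consistent algorithm has a smaller coefficient at any profile. Where $C(\sigma)=\infty$, no such algorithm has logarithmic regret.

\begin{corollary}[Globally observable games]\label{cor}
In a globally observable game, the usual expected regret of PM-DCC divided by $\log T$ converges, for every $p^*$, to
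\[
C(\sigma)=\min_{j:\,\Delta_j=0}\ \inf_{r\in\cR_j(\sigma)}\sum_ir_i\Delta_i .
\]
If action 1 is the unique optimal action, this is at most the coefficient $C_1^*$ of \cite{khn}.
\end{corollary}

\begin{proof}
Here $R(\cdot,\sigma)$ is linear and $\Pi(\sigma)$ consists of all mixtures of optimal actions, so a point mass $\pi$ suffices in \eqref{eq:C}. Let $\mathcal{C}_1^c$ be the set of $q$ for which action 1 is not optimal. By definition, $C_1^*$ is the infimum of the same objective subject to $\sum_ir_iD(\sigma_i\Vert S_iq)\ge1$ for all $q$ in the closure of $\mathcal{C}_1^c$ with $S_1q=\sigma_1$. These constraints include those of $\cR_1(\sigma)$.
\end{proof}

So the bound of \cite[Theorem 3]{khn} is attainable without Conditions 1 and 2. When Condition 2 fails, $C$ can be strictly smaller than $C_1^*$ (Appendix \ref{app:corner}).

\textbf{Necessity of a random commitment:}
Theorem \ref{thm:main} concerns expected loss. When the optimal mixture is not a point mass, a single run of PM-DCC settles on one random action, and its frequencies do not approach that mixture. This cannot be avoided in general. In the second game of Section \ref{sec:ex}, suppose that $N_2(T)/T\to1/(w+1)$ in probability. Lemma \ref{lem:draw} then forces a coefficient of at least $(w+1)C$.

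\textbf{Asymptotic analysis:}
the $o(\log T)$ term depends on $\sigma$, and we do not bound it explicitly. The number of strata can be exponential in the size of the game, so we make no claim of computational efficiency.

\appendix

\section{A Case in which $C<C_1^*$}\label{app:corner}

Let the outcome $(a,b)$ be uniform on $\{0,1\}^2$. Four actions have losses $0$, $ab+b-\frac12$, $2$ and $2$. They reveal $b$, nothing, $a$ and $a\oplus b$, respectively. The game is globally observable because $2ab=a+b-(a\oplus b)$, and action 1 is uniquely optimal.

Action 1 is optimal against every opponent with $\E[b]=1/2$. Hence $\Alt_1=\emptyset$ and $C=0$. Now let $q(0,1)=1/2$ and $q(0,0)=q(1,0)=1/4$. Then $S_1q=\sigma_1$, and moving a little mass from $(0,1)$ to $(0,0)$ makes action 2 better than action 1. So $q$ is one of the constraints of $C_1^*$, which gives $C_1^*\ge2/D(\mathrm{Ber}(1/2)\Vert\mathrm{Ber}(1/4))>0$. In view of Theorem \ref{thm:main}, the lower bound in \cite[Theorem 2]{khn} needs a hypothesis such as Condition 2. We do not use that lower bound.

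\section{Proof: Geometry of the Game}\label{app:geo}

We use Hoffman's bound \cite{hof}: the distance from a point to a nonempty polyhedron $\{z:Bz\le b\}$ is at most a constant times its largest constraint violation, and the constant depends only on $B$.

\begin{proof}[Proof of Lemma \ref{lem:R}]
The function $\varphi(\cdot,\sigma)$ is a maximum of linear functions with bounded coefficients. With the definition of $V$, this gives the first sentence of the lemma. By Hoffman's bound, the set $\{q\in\cP_M:Sq=\sigma\}$ is Lipschitz in $\sigma\in\X$ for the Hausdorff distance. This gives the Lipschitz bound in $\sigma$ for $\varphi$, $V$ and $R$.

The value $\varphi(x,\sigma)$ is that of the linear program $\max\{x^\top Lq:Sq=\sigma,\ q\ge0\}$. For each of its finitely many bases, the basic solution is linear in $\sigma$ and the reduced costs are linear in $x$. For every $(x,\sigma)$ some basis is both primal and dual feasible. In particular $\varphi(x,\cdot)$ is piecewise affine.

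Cut $[0,\infty)^N$ by all hyperplanes on which some reduced cost vanishes, ignoring those that are identically zero. This gives finitely many full-dimensional closed cones. A basis that is dual feasible at an interior point of a cone is dual feasible on the whole cone. Hence $\varphi(\cdot,\sigma)$ is linear on each cone, for every $\sigma$. Let $\V$ consist of the extreme rays of the cones, normalized to lie in $\cP_N$. Then \eqref{eq:dec} holds. Moreover $V=\min_{v\in\V}\varphi(v,\cdot)$, so $R(x,\cdot)$ is piecewise affine.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strata}]
By Lemma \ref{lem:R}, we can split $\X$ into finitely many convex \emph{pieces}, each defined by finitely many strict or weak affine inequalities, on which $O(\tau)$ and the supports of all $\tau_i$ are constant. For a piece $P$ and $E\subset[N]$, let
\[
P_E=\{\sigma\in\X:\text{ some }\tau\in P\text{ has }\tau_i=\sigma_i\text{ for all }i\in E\}.
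\]
By Fourier--Motzkin elimination, $P_E$ is also defined by finitely many affine inequalities. Take the arrangement of all hyperplanes that occur in the descriptions of $\X$, the pieces and the sets $P_E$. The strata are its relatively open faces contained in $\X$. Properties (i) and (ii) follow.

For (iii), write $F$ for the playable set on $c$. Each $P_F$ either contains $c$ or misses it. Call $P$ relevant if $c\subset P_F$, action $j$ is not playable on $P$, and the supports on $P$ contain those on $c$. If no piece is relevant, then $\Alt_j$ is empty on $c$. Otherwise $G_j(r,\cdot)$ is, on $c$, the minimum over the relevant pieces of
\[
g_P(r,\sigma')=\inf\Big\{\sum_ir_iD(\sigma'_i\Vert\tau_i):\ \tau\in P,\ \tau_i=\sigma_i'\text{ for }i\in F\Big\}.
\]
This function is finite on $c$, and it is convex in $\sigma'$ because $D$ is jointly convex. With $\mathbf{1}$ the all-ones vector, $0\le g_P(r,\cdot)\le\|r\|\,g_P(\mathbf 1,\cdot)$. A finite convex function on a relatively open convex set is locally bounded, so $g_P(r,\cdot)$ is bounded by a constant times $\|r\|$ on a fixed ball around $\sigma$ in $c$. By convexity, it is Lipschitz with a constant proportional to $\|r\|$ on the ball of half the radius.
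\end{proof}

\section{Proof: Regret Lower Bound}\label{app:lower}

We write $F$ and $\Pi$ for $F(\sigma)$ and $\Pi(\sigma)$.

\begin{proof}[Proof of Lemma \ref{lem:draw}]
Let $\Lambda$ be the log-likelihood ratio of $\sigma$ against $\tau$ for the first $T$ signals, and let $W=\sum_iN_i(T)D(\sigma_i\Vert\tau_i)$. Under $\sigma$, the difference $\Lambda-W$ is a sum of bounded martingale differences, which vanish in rounds with $i(t)\in F$. By \eqref{eq:F1}, its variance is $O(\sum_{i\notin F}\E_\sigma N_i(T))=O(\log T)$. Chebyshev's inequality gives $\Pr_\sigma[\Lambda-W>\frac\epsilon2\log T]\to0$.

Since $j\notin F(\tau)$, strong consistency and \eqref{eq:F1} at $\tau$ give $\E_\tau N_j(T)=o(T^{\epsilon/2})$. By a change of measure,
\[
\E_\sigma\Big[\frac{N_j(T)}T\one\big[\Lambda\le(1-\tfrac\epsilon2)\log T\big]\Big]\le T^{1-\epsilon/2}\,\frac{\E_\tau N_j(T)}T\to0 .
\]
The event $W\le(1-\epsilon)\log T$ is contained in the union of the two events considered.
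\end{proof}

\begin{lemma}\label{lem:compact}
Let $\pi\in\Pi$, and let $u_n^j\in[0,\infty)^N$ for $j\in[N]$ and $n\ge1$. Suppose that $R(\sum_ju_n^j,\sigma)\to b<\infty$, and that
\[
\liminf_n\sum_iu^j_{n,i}D(\sigma_i\Vert\tau_i)\ge\pi_j\quad\text{for all $j$ and }\tau\in\Alt_j(\sigma).
\]
Then some plan at $\sigma$ has cost $b$. In particular, the infimum \eqref{eq:C} is attained when it is finite.
\end{lemma}

\begin{proof}
Decompose $\sum_ju^j_n$ as in \eqref{eq:dec}, and let $x_n$ be the sum of the terms with $v\notin O(\sigma)$. The vector $x_n$ agrees with $\sum_ju^j_n$ outside $F$. It has the same value of $R$, by subadditivity and \eqref{eq:dec}. The sequence $x_n$ is bounded, because $R(v,\sigma)>0$ for every retained $v$.

Pass to a subsequence along which $x_n\to x$ and $u^j_{n,i}\to u^j_i$ for $i\notin F$. Put $u^j_i=0$ for $i\in F$. Then $h=x-\sum_{j\in\supp\,\pi}u^j$ is nonnegative. The divergences in the constraints vanish for $i\in F$, so $r^j=u^j/\pi_j+h$ belongs to $\cR_j(\sigma)$ for $j\in\supp\,\pi$. Finally $\sum_j\pi_jr^j=x$ and $R(x,\sigma)=b$. For the last claim, apply this to a minimizing sequence of plans whose mixtures converge.
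\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that the limit inferior is a finite number $b$. Take a sequence of horizons that attains it and along which $\E_\sigma\bN(T)/T$ converges to some $\pi$. Since $R(\E_\sigma\bN(T)/T,\sigma)\to0$, we have $\pi\in\Pi$. Define
\[
u^j_T=\frac1{\log T}\,\E_\sigma\Big[\frac{N_j(T)}T\,\bN(T)\Big].
\]
Then $\sum_ju_T^j=\E_\sigma\bN(T)/\log T$, so $R(\sum_ju^j_T,\sigma)\to b$. For $\tau\in\Alt_j(\sigma)$ and $\epsilon\in(0,1)$, Lemma \ref{lem:draw} gives
\[
\sum_iu^j_{T,i}D(\sigma_i\Vert\tau_i)=\E_\sigma\Big[\frac{N_j(T)}T\cdot\frac W{\log T}\Big]\ge(1-\epsilon)\pi_j-o(1).
\]
By Lemma \ref{lem:compact}, $C(\sigma)\le b$.
\end{proof}

\section{Optimality of PM-DCC}\label{app:upper}

Fix the true profile $\sigma$ and its stratum $c^*$. We write $F$, $\Pi$ and $\pc$ for their values at $\sigma$. Constants and the meaning of ``large $k$'' depend only on the game and on $\sigma$.

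The use of each signal is decided before it is seen. We may therefore regard the three streams and all fresh signals as independent i.i.d.\ sequences drawn in advance, independent of $\xi$. In particular, given streams 1 and 2, the action $I$ of any epoch has law $\pi$. By Hoeffding's inequality, an empirical profile $y$ formed from fixed numbers of at least $m$ signals per action satisfies
\begin{equation}\label{eq:hoef}
\Pr[\|y-\sigma\|\ge\delta]\le\epsilon_k:=2NA\exp(-2k^{1/10}).
\end{equation}

\subsection{Properties of the plans}

Represent a plan by $z=(\pi,\{u^j\})$, where $u^j=\pi_jr^j$, and $u^j=0$ if $\pi_j=0$.

\begin{lemma}\label{lem:conv}
Suppose that $C(\sigma)<\infty$. There is a plan $z^*$ at $\sigma$ of cost $C(\sigma)$ such that the following holds uniformly over $\ts\in c^*$ with $\|\ts-\sigma\|\le2\delta$. For large $k$ the program \eqref{eq:prog} is feasible, its solution $z_k$ satisfies $\Omega(z_k)\le\Omega(z^*)+1$, and $z_k\to z^*$ as $k\to\infty$.
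\end{lemma}

\begin{proof}
Let $Z$ be the closed convex set of all $z$ with $\pi\in\Pi$, $u^j\ge0$, and $\sum_iu^j_iD(\sigma_i\Vert\tau_i)\ge\pi_j$ for all $j$ and $\tau\in\Alt_j(\sigma)$. On $Z$ write
\[
\Omega(z)=\|\pi\|_2^2+\sum_j\|u^j\|_2^2/\pi_j,
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. This function is lower semicontinuous, has bounded sublevel sets, and is strictly convex where it is finite. It is finite exactly at plans. An optimal plan exists by Lemma \ref{lem:compact}, so $\Omega$ has a unique minimizer $z^*$ among the points of $Z$ with cost $C(\sigma)$.

By Lemma \ref{lem:strata}(i) and (iii), there is a factor $s=1+O(\delta/\lambda)$, $s\ge1$, with the following property. Take a plan at one of the points $\sigma,\ts$ whose allocations have entries at most $1/\lambda$. Multiplying its allocations by $s$ gives a plan at the other point. By Lemma \ref{lem:R}, this operation changes the cost plus $\lambda\Omega$ by $O(\delta/\lambda^2)=o(\lambda)$.

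For large $k$, the scaled version of $z^*$ is feasible in \eqref{eq:prog}. Let $z_k'$ be the scaled version of $z_k$, which is a plan at $\sigma$. The optimality of $z_k$ yields
\[
\mathrm{cost}(z_k')+\lambda\Omega(z_k')\le C(\sigma)+\lambda\Omega(z^*)+o(\lambda).
\]
Since $\mathrm{cost}(z'_k)\ge C(\sigma)$, we obtain $\Omega(z_k)\le\Omega(z_k')\le\Omega(z^*)+o(1)$ and $\mathrm{cost}(z_k')\to C(\sigma)$. So $z_k'$ is bounded. Each of its limit points lies in $Z$, has cost $C(\sigma)$ and has $\Omega\le\Omega(z^*)$, and hence equals $z^*$. As $s\to1$, also $z_k\to z^*$. The argument applies to every admissible sequence of points $\ts$, which gives the uniformity.
\end{proof}

\subsection{Law of the exploited action}

\begin{lemma}\label{lem:sound}
For large $k$, the probability that an action $I\notin F$ passes in epoch $k$ is at most $\exp(-k-\lambda k/4)$.
\end{lemma}

\begin{proof}
Condition on streams 1 and 2 and on $\xi$. This fixes $\ts$, $I\notin F$, $r=r^I\in\cR_I(\ts)$ and the counts $n_i$. All bounds below are uniform in these values.

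Suppose first that $\|\ts_i-\sigma_i\|>4\delta$ for some $i\in F(\ts)$. Passing then requires $\|y_i-\sigma_i\|>\delta$. Since $n_i\ge\kappa k^{3/2}$, this has probability at most $2A\exp(-2\kappa k^{11/10})$, which is small enough.

Otherwise, Hoffman's bound gives $\sigma'\in\X$ with $\sigma'_i=\ts_i$ for $i\in F(\ts)$ and $\|\sigma'-\sigma\|=O(\delta)$. Put $\tau=(1-\delta)\sigma'+\delta\ts$. Then $\|\tau-\sigma\|=O(\delta)$, so $I\notin F(\tau)$ for large $k$ by \eqref{eq:F2}. Hence $\tau\in\Alt_I(\ts)$, and
\begin{equation}\label{eq:feas}
\sum_ir_iD(\ts_i\Vert\tau_i)\ge1 .
\end{equation}
Let $y$ be a passing value of positive probability. We compare $D(\ts_i\Vert\tau_i)$ with $D(y_i\Vert\sigma_i)$ symbol by symbol.
\begin{itemize}
\item If $\sigma_{i,a}=0$, then $y_{i,a}=0$ and $\ts_{i,a}\le3\delta$. As $\tau_{i,a}\ge\delta\ts_{i,a}$, the term of $D(\ts_i\Vert\tau_i)$ is at most $3\delta\log(1/\delta)$.
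\item If $\sigma_{i,a}>0$, then $\log\tau_{i,a}=\log\sigma_{i,a}+O(\delta)$. The function $x\log x$ varies by $O(\delta\log(1/\delta))$ over subintervals of $[0,1]$ of length $3\delta$. So the two terms differ by $O(\delta\log(1/\delta))$.
\end{itemize}
Using \eqref{eq:feas}, $\|r\|\le1/\lambda$ and $\delta\log(1/\delta)=o(\lambda^2)$, we get
\[
\sum_in_iD(y_i\Vert\sigma_i)\ge(1+\lambda)k\,(1-o(\lambda))\ge k+\lambda k/2 .
\]
By the method of types \cite[Section 11.1]{ct}, each value of $y$ has probability at most $\exp(-\sum_in_iD(y_i\Vert\sigma_i))$, and there are at most $\prod_i(n_i+1)^A\le(5k^2+1)^{NA}$ values. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:law}
For large $k$, the law of the action $J$ of epoch $k$ is within $k^{-2}\e^{-k}$ of $\Pi$.
\end{lemma}

\begin{proof}
Consider an idealized epoch in which every audit returns $\sigma$ and no action outside $F$ passes. An actual audit misses $c^*$ with probability at most $2NA\exp(-2k^{8/5})$, by Hoeffding's inequality and \eqref{eq:round}. The algorithm uses $\sigma^\dagger$ only through its stratum. With Lemma \ref{lem:sound}, the actual and idealized laws of $J$ therefore differ by $o(k^{-2}\e^{-k})$.

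We compute the idealized law given stream 1. This fixes $\ts$, its stratum $c$, the mixture $\pi$, and the vector $\mu$ of Step 4 with $\sigma^\dagger=\sigma$. Let $\eta$ be the probability that a rounded estimate from $m$ signals per action lies in $c$. Stream 2 is independent of stream 1, so Step 3 is taken with probability $\eta$. In Step 3 we have $J=I$ if $I\in F$, whether or not $I$ passes, and $J$ is drawn from $\pc$ otherwise. Thus $J$ has law $\mu$ in Step 3.

If $c=c^*$, then $\mu=\pi\in\Pi$ and $\gamma=0$. The conditional law is $\eta\pi+(1-\eta)\pc$, which lies in $\Pi$.

If $c\ne c^*$, then $\eta\le\epsilon_k$ by \eqref{eq:round} and \eqref{eq:hoef}. The conditional law is
\begin{equation}\label{eq:cancel}
\eta\mu+(1-\eta)\big(\pc+\E[\gamma](\pc-\mu)\big)=\pc+\big(\eta-(1-\eta)\E[\gamma]\big)(\mu-\pc).
\end{equation}
The count $H$ is binomial with parameters $k$ and $\eta$, so
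\[
\E\Big[\frac H{k+1-H}\Big]=\sum_{h=1}^k\binom k{h-1}\eta^h(1-\eta)^{k-h}=\frac{\eta(1-\eta^k)}{1-\eta}.
\]
The ratio is at most $k$, and it exceeds $\kappa$ only if $H\ge\kappa k/2$. That event has probability at most $2^k\eta^{\kappa k/2}$. Hence the coefficient of $\mu-\pc$ in \eqref{eq:cancel} lies between $0$ and
\[
\epsilon_k^{k+1}+k2^k\epsilon_k^{\kappa k/2}=o(k^{-2}\e^{-k}).
\]
Since $\Pi$ is convex, averaging over stream 1 proves the lemma.
\end{proof}

\subsection{Regret analysis of PM-DCC}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\ell$ be the epoch that contains round $T$. It is deterministic, and $\ell=\log T+O(1)$. Let $\Pi^+$ be the convex cone generated by $\Pi$, on which $R(\cdot,\sigma)$ vanishes. We split $\E\bN(T)$ according to the purpose of each round.

\textbf{Rounds that exploit $J$:}
the number of these rounds up to $T$ in epoch $k$ is deterministic and at most $\lceil\e^k\rceil$. By Lemma \ref{lem:law}, they contribute an element of $\Pi^+$ plus $O(1)$ in total. There are $O(\ell^3)$ other rounds, and $R(\cdot,\sigma)$ is Lipschitz. This proves $\Reg(T,\sigma)=O((\log T)^3)$.

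From now on let $C(\sigma)<\infty$, and write the plan $z^*$ of Lemma \ref{lem:conv} as $(\pi^*,\{r^{*j}\})$. Fix a large $k_0$. Call epoch $k$ \emph{good} if $k\ge k_0$ and both empirical profiles of Step 1 are at distance less than $\delta$ from $\sigma$. In a good epoch, $\ts$ and $\ts'$ lie in $c^*$, Lemma \ref{lem:conv} applies, and Step 3 is taken. Let $B=\sum_{k\text{ not good}}5k^2$. By \eqref{eq:hoef}, $\E B<\infty$, so almost surely all but finitely many epochs are good.

\textbf{Streams 1 and 2:}
these use $O(\sqrt\ell)$ rounds.

\textbf{Fresh signals:}
in a good epoch $\|\ts-\sigma\|\le2\delta$, so $I$ passes unless $\|y-\sigma\|>\delta$. Fresh signals are therefore collected in epoch $k\ge k_0$ with probability at most $3\epsilon_k$. Their expected total number is $O(1)$.

\textbf{Draws from $\pc(\ts)$ in Step 5:}
in each epoch, the number of these rounds up to $T$ is fixed before the draws are made. In good epochs $\pc(\ts)=\pc$. They contribute a nonnegative multiple of $\pc$ plus $O(1)$.

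\textbf{Stream 3:}
in a good epoch $k$, write the vector of counts of Step 3 as $n^{(k)}=k^{3/2}\pc+k\,a^{(k)}$. Then $a^{(k)}=(1+\lambda)r^I+O(k^{-1/2})$ and $a^{(k)}\ge0$. Almost surely $I^*=\arg\max_j\pi_j^*/\xi_j$ is unique and $\pi^*_{I^*}>0$. By Lemma \ref{lem:conv}, $I=I^*$ in all late epochs, and
\[
a^{(k)}\to r^{*I^*}\quad\text{almost surely.}
\]
To dominate this sequence, note that some weight $\pi_i$ is at least $1/N$. The definition of $I$ then gives $1/\pi_I\le N\max_i\xi_i/\min_i\xi_i$. Also $\pi_I\|r^I\|_2^2\le\Omega(z^*)+1$. So in all good epochs $\|a^{(k)}\|$ is at most a constant times $\sum_{i,j}(\xi_i/\xi_j)^{1/2}$, which is integrable.

Let $Q_i$ be the number of signals of action $i$ in stream 3 after round $T$. It lies between the largest count requested before epoch $\ell$ and the largest count requested up to epoch $\ell$. Counts requested in epochs that are not good are at most $B$. Hence, for $\ell\ge2$,
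\[
Q_i-\ell^{3/2}\pc_i\le B+\max_{k\le\ell\text{ good}}k\,a_i^{(k)},\qquad
Q_i-\ell^{3/2}\pc_i\ge\begin{cases}(\ell-1)a_i^{(\ell-1)}-2\sqrt\ell&\text{if $\ell-1$ is good,}\\-B&\text{otherwise,}\end{cases}
\]
where an empty maximum is zero. So $(Q-\ell^{3/2}\pc)/\ell$ tends to $r^{*I^*}$ almost surely and is dominated by an integrable variable. As $I^*$ has law $\pi^*$,
\[
\E Q=\ell^{3/2}\pc+\ell\sum_j\pi_j^*r^{*j}+o(\ell).
\]

Adding the five contributions gives $\E\bN(T)=x_T+\ell\sum_j\pi^*_jr^{*j}+o(\ell)$ with $x_T\in\Pi^+$. By Lemma \ref{lem:R},
\[
\Reg(T,\sigma)\le R(x_T,\sigma)+\ell\,R\Big(\sum_j\pi_j^*r^{*j},\sigma\Big)+o(\ell)=C(\sigma)\log T+o(\log T).\qedhere
\]
\end{proof}

\section{PM-DMED Is Not Optimal}\label{app:dmed}

We recall PM-DMED with parameter $c>0$ from \cite[Algorithms 1 and 2]{khn}. After selecting each action once, it runs in loops. A loop selects each listed action once, and the first list contains all actions. In every round it uses the empirical signal distributions $\hat p_i$ and the counts $N_i$ to compute a minimizer $\hat p$ of $\sum_iN_iD(\hat p_i\Vert S_iq)$, and an action $j$ that is optimal for $\hat p$. It lists the following actions for the next loop, except those still pending in the current one:
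\begin{itemize}
\item the action $j$, and every $i$ with $N_i<c\sqrt{\log t}$;
\item every $i$ with $r_i^*>N_i/\log t$, provided that $\{N_i/\log t\}_{i\ne j}$ is infeasible.
\end{itemize}
Here $r$ is feasible if $\sum_{i\ne j}r_iD(\hat p_i\Vert S_iq)\ge1$ for every $q$ with $S_jq=\hat p_j$ in the closure of the set where $j$ is not optimal. The vector $r^*$ minimizes $\sum_{i\ne j}r_i(L_i-L_j)^\top\hat p$ over feasible $r$. If no $r$ is feasible, we allow any further actions to be listed.

\begin{proof}[Proof of Proposition \ref{prop:dmed}]
An outcome is a pair $(a,b)\in\{-1,0,1\}\times\{0,1\}^5$. The three losses are $a$, $-a$ and $2$. Actions 1 and 2 reveal $b$, and action 3 reveals $a$. Under $p^*$ the coordinates are independent, $b$ is uniform, and $a$ equals $-1,0,1$ with probabilities $\frac13,\frac12,\frac16$.

The game is globally observable, action 1 is uniquely optimal, and the other gaps are at least $1/3$. At $p^*$, action 2 gives no information about alternatives that agree on action 1. The optimal allocation therefore has $r_2=0$ and the smallest feasible $r_3$, so it is unique. This is Condition 1. Condition 2 asks that every $q$ with $\E_q[a]\ge0$ and $D(S_1p^*\Vert S_1q)\le\delta$ be a limit of interior points of $\{q:\E_q[a]>0\}$ that obey the same divergence bound. To obtain such points, mix $q$ with a full-support distribution under which $b$ is uniform and $\E[a]>0$.

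Let $\hat p_{i,m}$ be the empirical distribution of the first $m$ signals of action $i\in\{1,2\}$. A binomial variable with parameters $m$ and $1/2$ takes any given value with probability at most $m^{-1/2}$. Comparing the five bit counts gives $\Pr[\hat p_{1,m}=\hat p_{2,m'}]\le\max(m,m')^{-5/2}$, which is summable over all pairs $(m,m')$. By the Borel--Cantelli lemma and the law of the iterated logarithm, there is an integer $K$ such that, with probability at least $1/2$, both of the following hold:
\begin{itemize}
\item[(a)] at most $K$ pairs $(m,m')$ have $\hat p_{1,m}=\hat p_{2,m'}$;
\item[(b)] $\|\hat p_{i,m}-S_1p^*\|_2^2\le K\log\log(m+3)/m$ for $i=1,2$ and all $m$.
\end{itemize}
Let $n=\lceil c\sqrt{\log T}\rceil+3K+3$. Assume also that the first $n$ signals of action 3 are all $a=0$. The joint event has probability at least $2^{-n-1}$.

As long as $N_3\le n$, the estimate $\hat p$ puts all its mass on $a=0$. Hence $j\in\{1,2\}$, and the other action $j'$ of this pair has estimated gap zero. The distribution with $a=0$ and $b\sim\hat p_j$ is one of the alternatives $q$. So $r$ is feasible exactly when $r_{j'}D(\hat p_{j'}\Vert\hat p_j)\ge1$. If $\hat p_1\ne\hat p_2$, every minimizer therefore has $r_3^*=0$.

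Every loop contains action 1 or 2, so each pair $(N_1,N_2)$ lasts at most three rounds. By (a), $\hat p_1=\hat p_2$ in at most $3K$ rounds. In the other rounds action 3 is listed only if $N_3<c\sqrt{\log t}$. It follows that $N_3$ does not exceed $n$ by round $T$.

Suppose that actions 2 and 3 are together selected at most $T/20$ times. For large $T$ and $t\in[T/2,T]$, we then have $N_1\ge T/3\ge N_2$. Bounding the KL divergence by the $\chi^2$ divergence and using (b) gives
\[
N_2D(\hat p_2\Vert\hat p_1)=O(\log\log T)<\log t .
\]
Consider a round in this range that ends a loop and has $\hat p_1\ne\hat p_2$. If $j=2$, then action 2 is listed. If $j=1$, then the counts are infeasible and $r_2^*\ge1/D(\hat p_2\Vert\hat p_1)>N_2/\log t$, so action 2 is again listed. Loops have at most three rounds. Action 2 is thus selected at least $T/6-O(1)$ times, which is a contradiction.

For large $T$, the regret is therefore at least $T/60$ with probability at least $2^{-n-1}=\exp(-O(\sqrt{\log T}))$.
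\end{proof}

\end{document}
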